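# Sums of Polyhedral Distances, Dominance Queries and Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We attach to every polyhedral distance function $\gamma$ on $\mathbb{R}^d$ ($d$ and $\gamma$ fixed) an integer $r$ between $1$ and $d$, its *order*, which governs the cost of summing the distances from a query point to a weighted point set. An exact query reduces to a constant number of $r$-dimensional dominance sums. Conversely, an $r$-dimensional dominance sum on an integer grid reduces to a constant number of exact queries. For relative error $\epsilon$, the worst-case size of a smallest coreset is $\Theta(\epsilon^{-r/(r+1)})$, with no logarithmic factors. The order of a polyhedral norm is always odd, so in even dimensions every such norm behaves as if a dimension were missing. For example, $\ell_\infty$ has order $d$ when $d$ is odd and $d-1$ when $d$ is even.

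## 1 Introduction

Let $S$ consist of $n$ points of $\mathbb{R}^d$, where $d$ is a constant and each point $p$ has a weight $\mu_p\ge 0$. We study the function

$$w(q)=\sum_{p\in S}\mu_p\,\gamma(p-q), \tag{1}$$

where $\gamma$ is a *polyhedral distance function*. This means that $\gamma$ is continuous, positive away from the origin, and linear on each of $k$ simplicial cones that partition $\mathbb{R}^d$. Every polyhedral norm qualifies, but neither symmetry nor convexity is required.

Bose, Maheshwari and Morin [5] approximate Euclidean sums of distances by using a $k$-oriented distance $\mathrm{d}_k$, which has this form when its cones meet face to face. They note that membership in a simplicial cone is a $d$-dimensional dominance relation. Range trees therefore evaluate (1) exactly, in $O(k\log^{d-1}n)$ time for a static set and $O(k\log^d n)$ time for a dynamic one. For $\ell_1$ this is wasteful, since $d$ sorted lists suffice. How many dimensions of dominance does a given distance function really need?

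We answer this question for every $\gamma$. The answer is an integer $r$, the *order* of $\gamma$, with three properties.

First, (1) can be evaluated with $O(k)$ dominance sums of dimension at most $r$. Conversely, any data structure that evaluates (1) answers $r$-dimensional dominance sums on an integer grid, with constant overhead.

Second, $r$ determines how far $S$ can be compressed. An *$\epsilon$-coreset* is a subset of $S$, with new nonnegative weights, whose sum of distances is within a factor $1\pm\epsilon$ of $w(q)$ for every $q$. Every $S$ has an $\epsilon$-coreset of size $O(\epsilon^{-r/(r+1)})$, and for every $\gamma$ this is optimal up to a constant factor.

Third, $r$ is odd whenever $\gamma$ is symmetric. For even $d$ and symmetric $\gamma$, the range trees of [5] thus have at least one dimension too many.

| Distance function | Order | Worst-case coreset size |
|---|---|---|
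| $\ell_1$ in $\mathbb{R}^d$ | $1$ | $\Theta(\epsilon^{-1/2})$ |
| planar $\mathrm{d}_k$, equally spaced directions, $k$ even | $1$ | $\Theta(\epsilon^{-1/2})$ |
| planar $\mathrm{d}_k$, equally spaced directions, $k$ odd | $2$ | $\Theta(\epsilon^{-2/3})$ |
| $\ell_\infty$ in $\mathbb{R}^d$, $d$ even | $d-1$ | $\Theta(\epsilon^{-(d-1)/d})$ |
| $\ell_\infty$ in $\mathbb{R}^d$, $d$ odd | $d$ | $\Theta(\epsilon^{-d/(d+1)})$ |

Coresets for sums of distances are best understood for the Euclidean norm. Up to logarithmic factors, their optimal size is $\epsilon^{-1/2}$ on the line [2,8] and, by a result of Afshani and Schwiegelshohn [1], $\epsilon^{-d/(d+1)}$ in $\mathbb{R}^d$. For other norms in fixed dimension, the results on doubling metrics [6] give roughly $\epsilon^{-2}$. We know of no earlier tight bound even for $\ell_\infty$ in $\mathbb{R}^3$, and of no earlier converse to the reduction in [5].

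The algebra behind the order has several precedents. The notion of degree that defines it is due to Varchenko and Gel'fand [15]. A closely related quantity, the number of arguments needed to write a piecewise linear function as a combination of maxima, was bounded by Wang and Sun [16] and characterized by Koutschan, Ponomarchuk and Schicho [9]. Our Lemma 8 is a decomposition of the same kind. The parity of $d$ also appears in the work of Gorin and Koldobskii [7] on when $\ell_\infty$ potentials determine a measure. Our contribution is the matching upper and lower bounds in terms of $r$.

Section 2 collects the results that we use without proof. Section 3 defines the order and develops its properties. Section 4 treats exact queries and Section 5 treats coresets. Section 6 gives applications, and Section 7 lists open questions. Hidden constants may depend on $\gamma$ unless we say otherwise.

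## 2 Tools

We write $|x|$ for the Euclidean length of $x$, and $[P]$ for $1$ if $P$ holds and $0$ otherwise. A *form* is a nonzero linear function. A polyhedral cone is *pointed* if it contains no line.

Given points of $\mathbb{R}^r$ with real weights, the *dominance sum* at $u'$ is the total weight of the points $u$ with $u_j\ge u'_j$ for all $j$. Range trees give the following bounds [14,17], in which $r'=\max\{1,r-1\}$.

**Theorem 1** *Dominance sums on $n$ points of $\mathbb{R}^r$ can be answered in $O(\log^{r'}n)$ time, using $O(n\log^{r-1}n)$ space and $O(n\log^{r'}n)$ preprocessing time. With the same space, one can support queries in $O(\log^r n)$ time and insertions and deletions in $O(\log^r n)$ amortized time.*

The next theorem is due to Larsen [10].

**Theorem 2** *Suppose that a cell-probe data structure with $b$-bit cells supports $n$ insertions of points of $\{1,\dots,n\}^2$, with $\Theta(\log n)$-bit weights, in worst-case time $t$ each. Then it needs $\Omega((\log n/\log(bt))^2)$ time to answer a dominance sum.*

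We also need the partial coloring theorem of Lovett and Meka [12]. They state it for finitely many vectors and for coordinates arbitrarily close to $\pm1$. The form below follows by compactness.

**Theorem 3** *Let $v_1,v_2,\ldots\in\mathbb{R}^n$ and $\lambda_1,\lambda_2,\ldots\ge0$ satisfy $\sum_i e^{-\lambda_i^2/16}\le n/16$. Then some $z\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\langle z,v_i\rangle|\le\lambda_i|v_i|$ for all $i$.*

## 3 The Order of a Distance Function

After defining the order, we derive two expressions for $\gamma$ that lead to the upper bounds. We then construct a combination of translates of $\gamma$ that leads to both lower bounds.

### 3.1 Definition and Examples

Call $f:\mathbb{R}^m\to\mathbb{R}$ *conewise linear* if it is continuous and is linear on each of finitely many polyhedral cones covering $\mathbb{R}^m$. Such an $f$ is Lipschitz. Its gradient is a *step function*, meaning that it is constant on each open cell of a finite arrangement of hyperplanes through the origin. We identify step functions that agree off finitely many such hyperplanes.

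A *monomial of length $j$* is a product $\operatorname{sgn}\ell_1\cdots\operatorname{sgn}\ell_j$, where the $\ell_i$ are linearly independent forms. The indicator of a simplicial cone is

$$\prod_{i=1}^m[\ell_i>0]=2^{-m}\prod_{i=1}^m(1+\operatorname{sgn}\ell_i). \tag{2}$$

Cells can be triangulated, so every step function is a linear combination of monomials, with scalar or vector coefficients. Its *degree* is the least $j$ such that monomials of length at most $j$ suffice. The *order* of a conewise linear function $f$ is the degree of $\nabla f$. From now on $r$ denotes the order of $\gamma$.

**Lemma 4** *We have $1\le r\le d$. If $\gamma(-x)=\gamma(x)$ for all $x$, then $r$ is odd.*

**Proof.** No monomial is longer than $d$, and $\gamma$ is not linear. If $\gamma$ is symmetric, then $\nabla\gamma(x)=\frac12(\nabla\gamma(x)-\nabla\gamma(-x))$. Substituting any expression for $\nabla\gamma$ into the right side cancels all monomials of even length. □

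The *germ* of a step function $F$ at $x$ is $F_x(y)=\lim_{\delta\downarrow0}F(x+\delta y)$. Passing to the germ replaces $\operatorname{sgn}\ell$ by a constant if $\ell(x)\ne0$ and leaves it unchanged otherwise. It therefore cannot increase the degree.

The germ of a conewise linear function $f$ is its directional derivative $f_x(y)=\lim_{\delta\downarrow0}(f(x+\delta y)-f(x))/\delta$. It is conewise linear, its gradient is $(\nabla f)_x$, and $f(x+y)=f(x)+f_x(y)$ for all small $y$. Since $f$ is positively homogeneous,

$$f_x(y+tx)=f_x(y)+tf(x)\qquad\text{for all } t\in\mathbb{R}. \tag{3}$$

**Lemma 5** *Let $f$ be conewise linear on $\mathbb{R}^m$, $m\ge1$.*

*(a) For $x\neq0$, the germ $f_x$ is a linear function plus $g\circ\pi$, where $\pi$ is the orthogonal projection onto $x^\perp\cong\mathbb{R}^{m-1}$ and $g$ is conewise linear. In particular, $f_x$ has order less than $m$.*

*(b) There are $\alpha\in(0,1)$ and a finite set $Z$ of nonzero points such that, for every $y\ne0$, $f$ agrees with some $f_x$, $x\in Z$, on the ball of radius $\alpha|y|$ about $y$.*

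**Proof.** Part (a) follows from (3). Also by (3), $f=f_x$ on an open ball about $x$. Finitely many of these balls, centered at unit vectors, cover the unit sphere. By compactness, there is an $\alpha$ such that the ball of radius $\alpha$ about any unit vector lies in one of them. Scaling gives (b). □

To bound degrees from below we use the difference operators $\Delta_uF(x)=F(x+u)-F(x)$, which commute with each other.

**Lemma 6** *Let $A:\mathbb{R}^d\to\mathbb{R}^j$ be linear and onto, $j\ge1$, and let $G\ne0$ be a step function on $\mathbb{R}^j$ that vanishes outside a pointed cone $K$. Then $G\circ A$ has degree $j$.*

**Proof.** The degree is at most $j$. Suppose that it is less. Composing with a generic right inverse of $A$ expresses $G$ as a combination of products of fewer than $j$ signs of forms. Each product is invariant under translation by some nonzero vector. Hence $\Delta_{u_1}\cdots\Delta_{u_s}G=0$ almost everywhere, for some nonzero $u_1,\dots,u_s$.

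Since $K$ has interior points, every finite combination $H$ of translates of $G$ vanishes outside a translate of $K$. No translate of $K$ contains a progression $x+\mathbb{Z}u$ with $u\ne0$. So if $\Delta_uH=0$ almost everywhere, then $H=0$ almost everywhere. Removing the operators one at a time gives $G=0$, a contradiction. □

We can now verify the orders in the table. The gradient of $\ell_1$ is $(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_d)$, so its order is $1$. For $\ell_\infty$ with $d\ge2$, the germ of $\partial\gamma/\partial x_1$ at $(1,\dots,1)$ is $\prod_{i\ge2}[y_1>y_i]$. Thus $r\ge d-1$ by Lemma 6, and Lemma 4 makes $r$ the odd member of $\{d-1,d\}$. The same argument shows that $\max_{i\le r}|x_i|+\sum_{i>r}|x_i|$ has order $r$ for every odd $r\le d$.

Next take the planar $\mathrm{d}_k$ whose unit disk is a regular $k$-gon. For even $k$ it has order $1$ by Lemma 4. For odd $k$ its gradient jumps across $k$ rays, no two of which are opposite. A planar step function of degree $1$ that jumps across a ray also jumps across the opposite ray, so the order is $2$.

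### 3.2 Two Expressions for $\gamma$

Both expressions rest on one observation. Write a step function $F$ using monomials of length at most $j$, where $j\geq 1$. For a $j$-dimensional space $L$ of linear functions, let $F^L$ be the sum of the terms whose forms span $L$, and let $L^\perp$ be the common kernel of $L$. Choose $x(L)\in L^\perp$ at which every form of the expression that lies outside $L$ is nonzero. Passing to the germ at $x(L)$ shortens every monomial of length $j$ that is not in $F^L$. Therefore

$$F_{x(L)}\text{ involves only forms in }L,\quad\text{and}\quad F_{x(L)}-F^L\text{ has degree less than }j. \tag{4}$$

The first expression shows that attaining the order does not require many terms. Its proof uses the idea of flipping cones toward a generic direction, as in Lawrence [11].

**Lemma 7** *Let $f$ be conewise linear of order $r$, and linear on each of $k$ simplicial cones that partition $\mathbb{R}^d$. There are at most $2^dk$ sets $I$, each consisting of at most $r$ of the forms that bound one cone (up to sign), and vectors $c_I$, such that for all $x$,*

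$$f(x)=\sum_I\langle c_I,x\rangle\prod_{\ell\in I}[\ell(x)\ge0]. \tag{5}$$

**Proof.** By (2), $F=\nabla f$ is a combination of monomials that each use only forms of one cone. Up to sign, there are at most $2^dk$ such monomials. Suppose that the longest ones in our expression have length $j>r$. We show how to replace them by their proper submonomials.

Fix $L$. By (4), $F^L$ has degree less than $j$. The forms of each monomial of $F^L$ are a basis of $L$. Choose $\zeta\in L$ whose coordinates in all these bases are nonzero. In each monomial, change the signs of the forms to make these coordinates positive, and adjust the coefficient accordingly.

By (2), each monomial now equals $2^j\prod[\ell>0]$ minus the sum of its proper submonomials. Hence $F^L=G+H$, where $H$ is a combination of proper submonomials and $G$ is a combination of the indicators $\prod[\ell>0]$. In $\mathbb{R}^d/L^\perp\cong\mathbb{R}^j$, these are indicators of cones whose generators all satisfy $\zeta>0$. So $G$ vanishes outside a pointed cone of the quotient. But $G=F^L-H$ has degree less than $j$, and Lemma 6 gives $G=0$. We replace $F^L$ by $H$ for each $L$, and repeat until all lengths are at most $r$.

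Finally, choose a generic vector $v$ and orient all forms so that $\ell(v)>0$. Substitute $\operatorname{sgn}\ell=2[\ell>0]-1$ and expand. Since $f(x)=\langle\nabla f(x),x\rangle$, we obtain (5) off finitely many hyperplanes. For an arbitrary $x$, apply this at $x+\delta v$ and let $\delta\downarrow0$. For small $\delta$ we have $[\ell(x+\delta v)>0]=[\ell(x)\ge0]$, so (5) holds at $x$. □

This proof also computes $r$ and (5) with a number of arithmetic operations polynomial in $k$. We keep shortening until the next round would change the function, which we detect by evaluating it once in each cell of the arrangement.

**Lemma 8** *We can write $\gamma=f_1\circ A_1+\dots+f_s\circ A_s$, where the $A_i:\mathbb{R}^d\to\mathbb{R}^{m_i}$ are onto linear maps with distinct kernels, $1\le m_i\le r$, the $f_i$ are conewise linear, and $f_1$ has order $m_1=r$.*

**Proof.** We show by induction on $j$ that a conewise linear $f$ of order $j$ is a linear function plus a sum of conewise linear functions of at most $j$ forms each. This is clear for $j=0$.

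For $j\ge1$, apply (4) to $\nabla f$, and put $g=f_{x(L)}$. The gradient of $g$ is invariant under translation by any $u\in L^\perp$. Hence $g(y+u)-g(y)$ does not depend on $y$, and so equals $g(u)$. It follows that $g$ is linear on $L^\perp$, and that $g$ is a linear function plus a conewise linear function on $\mathbb{R}^d/L^\perp$. By (4), the function $f-\sum_Lf_{x(L)}$ has order less than $j$, where the sum is over the spaces $L$ that occur in the expression. This completes the induction.

Apply this to $\gamma$, regard the linear part as a function of one form, and merge summands with equal kernels. The order of a sum is at most the largest order of a summand, so some $f_i$ has order $m_i=r$. □

In particular, a norm of order $1$ has the form $\sum_i c_i|\ell_i(x)|$ with pairwise nonproportional $\ell_i$, and convexity forces $c_i\ge0$. Thus a polyhedral norm on $\mathbb{R}^3$ or $\mathbb{R}^4$ either embeds isometrically in $\ell_1$ or has order $3$.

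### 3.3 A Bump Made of Translates

The next construction imitates the way box splines arise as differences of cone splines [4].

**Lemma 9** *There are finitely many numbers $a_i$ and vectors $t_i$, an onto linear map $A:\mathbb{R}^d\to\mathbb{R}^r$, and a nonzero continuous piecewise affine function $B:\mathbb{R}^r\to\mathbb{R}$ of compact support, such that $\sum_ia_i\gamma(x-t_i)=B(Ax)$ for all $x$.*

**Proof.** Take $A=A_1$ and $f=f_1$ from Lemma 8, and apply Lemma 5(b) to $f$. Make a list of vectors as follows. For each $i>1$, include a vector of $\ker A_i\setminus\ker A$. One exists because the kernels differ and $\dim\ker A_i\ge\dim\ker A$. For each $x\in Z$, include two copies of a preimage of $x$ under $A$.

Let $D$ and $\bar D$ be the products of $\Delta_u$ and of $\Delta_{Au}$, respectively, over the vectors $u$ of the list. Then $D$ annihilates $f_i\circ A_i$ for $i>1$. Hence $D\gamma=B\circ A$, where $B=\bar Df$.

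If $|y|$ is large, then $B(y)$ involves only values of $f$ within distance $\alpha|y|$ of $y$. There $f$ equals some $f_x$ with $x\in Z$, and $\Delta_x\Delta_xf_x=0$ by (3). So $B$ has compact support.

It remains to show that $B\ne0$. Collect terms in $\bar D$ to write $B(y)=\sum_tb_tf(y-t)$ with distinct vectors $t$. Every $Au$ is nonzero, so the vector $t^*$ that maximizes a generic form arises only once in the expansion, and $b_{t^*}=\pm1$. If $B$ were zero, its directional derivative at $t^*$ would give

$$b_{t^*}f+\sum_{t\ne t^*}b_tf_{t^*-t}=0.$$

By Lemma 5(a), $f$ would then have order less than $r$, a contradiction. □

By homogeneity, for every $h>0$, every $q$, and arbitrary real weights,

$$\sum_ia_i\,w(q+ht_i)=h\sum_{p\in S}\mu_p\,B\bigl(A(p-q)/h\bigr). \tag{6}$$

We fix $A$, $B$ and a right inverse $R$ of $A$ for the rest of the paper.

Call $\gamma$ *rational* if its cones and linear pieces are given by rational numbers. In that case all the objects above can be chosen rational. Indeed, the proof of Lemma 7 supplies shortest expressions that use rational forms, and a germ depends only on the signs of these forms at its base point.

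## 4 Exact Queries

In this section we reduce the evaluation of $w$ to $r$-dimensional dominance sums, and then give the reverse reduction.

### 4.1 From Distances to Dominance

We follow [5], with (5) in place of the original cones. Write $p\ge_Iq$ if $\ell(p)\ge\ell(q)$ for all $\ell\in I$. Then

$$w(q)=\sum_I\Bigl(\sum_{p\ge_Iq}\mu_p\langle c_I,p\rangle-\langle c_I,q\rangle\sum_{p\ge_Iq}\mu_p\Bigr).$$

Both inner sums are dominance sums of dimension $|I|\le r$. Any data structure for these can be used, and Theorem 1 gives the following bounds.

**Theorem 10** *Once (5) has been computed, $w(q)$ can be evaluated with at most $2^{d+1}k$ dominance sums of dimension at most $r$. For a static set, queries take $O(k\log^{r'}n)$ time, with $O(kn\log^{r-1}n)$ space and $O(kn\log^{r'}n)$ preprocessing time. For a dynamic set, queries and amortized updates take $O(k\log^rn)$ time. Here $r'=\max\{1,r-1\}$, and the hidden constants depend only on $d$.*

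### 4.2 From Dominance to Distances

The idea is that a corner of the bump $B$ looks like an orthant when it is viewed at $r$ widely separated scales.

**Lemma 11** *There are $v,e\in\mathbb{R}^r$, a basis $b_1,\dots,b_r$, and constants $\kappa\ne0$ and $\delta_0>0$ with the following property. If $1\le|y_j|\le Y$ for all $j$ and $0<\delta\le\delta_0/Y$, then the point $x=v+\sum_j\delta^jy_jb_j$ satisfies*

$$B(x+\delta^{r+1}e)-B(x)=\kappa\,\delta^{r+1}\prod_j[y_j>0].$$

**Proof.** The support of $B$ is a finite union of polytopes. Let $v$ be a vertex of its convex hull. For small $y$ we have $B(v+y)=g(y)$, where $g$ is conewise linear. The step function $G=\nabla g$ is nonzero and vanishes outside a pointed cone.

We claim that every such $G$ has a basis for which, when $\delta$ is small and $\sigma\in\{\pm1\}^r$, the value $G(\sum_j\delta^j\sigma_jb_j)$ is nonzero exactly for $\sigma=(1,\dots,1)$. Let $K$ be the convex hull of the support of $G$, and let $b_1$ generate an extreme ray of $K$. Then $b_1$ is in the support, while $G$ vanishes near $-b_1$. This proves the claim if $r=1$.

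If $r>1$, the germ $G_{b_1}$ is a nonzero step function on $\mathbb{R}^r/\mathbb{R}b_1$. It vanishes outside the image of $K$, which is pointed because the ray is extreme. Obtain a basis of the quotient by induction and lift it to $b_2,\dots,b_r$. Since $G(b_1+y)=G_{b_1}(y)$ for small $y$, the claim follows.

Choose $e$ so that its inner product $\kappa$ with the nonzero value in the claim is nonzero. Let $\ell$ be a form of the arrangement that defines $G$, and let $j$ be the first index with $\ell(b_j)\ne0$. On the segment from $x-v$ to $x-v+\delta^{r+1}e$, the value of $\ell$ is $\delta^jy_j\ell(b_j)+O(\delta^{j+1}Y)$. For small $\delta_0$, this has the sign of $y_j\ell(b_j)$. So the whole segment lies in the cell belonging to $\sigma=\operatorname{sgn}y$. It also lies within $O(\delta_0)$ of the origin, where $B(v+\cdot)=g$. Integrating $G$ along the segment gives the result. □

Now take a dominance problem on $\{1,\dots,U\}^r$. Put $Y=2U$ and $1/\delta=\lceil Y/\delta_0\rceil$. Store each input point $u$, with its weight, as

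$$p(u)=R\sum_j2\delta^ju_jb_j .$$

For a query $u'$ in the grid, put

$$q=R\Bigl(\sum_j\delta^j(2u'_j-1)b_j-v\Bigr),\qquad \tilde q=q-\delta^{r+1}Re.$$

Then $A(p(u)-q)$ is the point $x$ of Lemma 11 with $y_j=2(u_j-u'_j)+1$. Moreover, $y_j>0$ exactly when $u_j\ge u'_j$. By (6) with $h=1$,

$$\sum_ia_i\bigl(w(\tilde q+t_i)-w(q+t_i)\bigr)=\kappa\,\delta^{r+1}\sum_{u\ge u'}\mu_u .$$

If $\gamma$ is rational, then $v$, $e$ and the $b_j$ can be chosen rational. All coordinates then have a common denominator of size $U^{O(1)}$, which we clear by scaling. We have proved the following.

**Theorem 12** *For every $U$ there is an injective linear map $\mathbb{R}^r\to\mathbb{R}^d$ such that each dominance sum on a weighted subset of $\{1,\dots,U\}^r$ is a linear combination of $O(1)$ values of $w$ for the image of that subset. The coefficients and query points do not depend on the subset or its weights. If $\gamma$ is rational, all the points can be given $O(\log U)$-bit integer coordinates.*

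The reduction maps points one at a time and preserves weights. It therefore applies to static, dynamic and batched problems, and it reduces dominance counting to unweighted sums of distances. Together with Theorem 2, it separates order $1$, where $O(\log n)$ time per operation suffices, from all higher orders.

**Corollary 13** *Let $\gamma$ be rational with $r\ge2$, and let coordinates, weights and memory cells have $\Theta(\log n)$ bits. A cell-probe data structure with polylogarithmic worst-case insertion time needs $\Omega((\log n/\log\log n)^2)$ time to evaluate $w$ exactly.*

## 5 Coresets

In this section we determine the worst-case size of a coreset. The lower bound comes from (6). For the upper bound we repeatedly discard a constant fraction of the points by partial coloring, a scheme used by Matoušek [13] for zonotopes. Huang et al. [8] also use discrepancy for Euclidean sums of distances.

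### 5.1 The Lower Bound

Let the support of $B$ lie in the open ball of radius $\rho$ about the origin, and choose $y_0$ with $B(y_0)\ne0$. For an integer $m\geq 1$, let $\Gamma$ be the image under $R$ of the grid $\{1/m,2/m,\dots,1\}^r$. Put $h=1/(2\rho m)$. For $p\in\Gamma$, put

$$q_p=p-hRy_0,\qquad V_p=\{x:|A(x-q_p)|<\rho h\}.$$

The regions $V_p$ are disjoint, and $p\in V_p$. At $q=q_p$, only points of $V_p$ contribute to the right side of (6). So for $S\subseteq\Gamma$ with unit weights,

$$\sum_ia_i\,w(q_p+ht_i)=hB(y_0)\,[p\in S]. \tag{7}$$

All the points involved lie in a ball of constant radius, so each value of $w$ in (7) is $O(m^r)$. Relative errors of $\epsilon$ therefore change the left side by $O(\epsilon m^r)$. This is less than $h|B(y_0)|/3$ if $m=\lfloor c\,\epsilon^{-1/(r+1)}\rfloor$ for a small constant $c$.

It follows that approximate values of $w$ identify $S$ among the $2^{m^r}$ subsets of $\Gamma$, so storing them takes $\Omega(m^r)$ bits. Furthermore, if a weighted set approximates the sum of distances of $\Gamma$ itself, then the left side of (7) is nonzero for that set and every $p$. By (6), that set has a point in each of the $m^r$ regions $V_p$.

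### 5.2 A Quadtree of Tests

Let $X$ be a finite list of weighted points, with repetitions allowed. Given a conewise linear $f$ and $z\in\mathbb{R}^X$, put

$$E(q)=\sum_{p\in X}z_p\mu_pf(p-q),\qquad M=\sum_{p\in X}\mu_p^2 .$$

A *test* is a vector $\phi\in\mathbb{R}^X$, and $z$ *passes* it if $|\langle z,\phi\rangle|\le1$. The *cost* of a countable family of tests is $\sum_\phi\min\{1,|\phi|^2\}$. Define

$$\psi_m(t)=\min\{t,\;t^{m/(m+2)}\},\qquad\text{with }\psi_0(t)=\min\{t,1\}.$$

These functions are concave and nondecreasing. They satisfy $\psi_{m-1}\le\psi_m$, and $\psi_m(ct)\le c\,\psi_m(t)$ for $c\ge1$.

The next lemma recurses on the dimension within each cell of a quadtree. The accounting by levels is in the style of Birman and Solomjak [3].

**Lemma 14** *Let $f$ be conewise linear on $\mathbb{R}^m$, let $Q$ be a cube of side $\rho$, and let $\eta>0$. There is a family of tests of cost $O(\psi_m(\rho^2M/\eta^2))$ such that $E$ varies by at most $\eta$ on $Q$ whenever $z$ passes them all. The points of $X$ may lie anywhere, and the hidden constant depends only on $f$.*

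**Proof.** We use induction on $m$. No tests are needed for $m=0$. For $m\ge1$ we may scale so that $\rho=1$, and it suffices to obtain variation $O(\eta)$. Put

$$t=M/\eta^2,\qquad l_0=\frac{\log_2\max\{1,t\}}{m+2},\qquad \eta_l=\frac{\eta}{(1+|l-l_0|)^2}.$$

Note that $\sum_{l\ge0}\eta_l=O(\eta)$.

Consider the infinite quadtree on $Q$, and take $\alpha$ and $Z$ from Lemma 5. For a cell $C$ of side $2^{-l}$ and center $o_C$, let $N(C)$ consist of the points of $X$ within distance $2^{-l}\sqrt m/\alpha$ of $o_C$. Put $P(C)=N(C')$ if $C$ has parent $C'$, and put $P(Q)=X$. Then $N(C)\subseteq P(C)$. Let $M_C=\sum_{p\in P(C)}\mu_p^2$. A point belongs to $P(C)$ for $O(1)$ cells of each level, so the $M_C$ of one level sum to $O(M)$.

*The tests of a cell.* Let $p\in P(C)\setminus N(C)$. Every $q\in C$ satisfies $|q-o_C|<\alpha|p-o_C|$. By Lemma 5(b), there is an $x\in Z$ with $f(p-q)=f_x(p-q)$ for all $q\in C$. Divide these points into $|Z|$ classes according to $x$. By Lemma 5(a), the contribution of a class $W$ to $E(q)$, for $q\in C$, is

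$$\text{constant}-\ell(q)\sum_{p\in W}z_p\mu_p+\sum_{p\in W}z_p\mu_p\,g(\pi p-\pi q),$$

where $\ell$ is linear. One test, with entries $2^{-l}\mu_p/\eta_l$ on $W$ and zero elsewhere, limits the variation of the second term on $C$ to $O(\eta_l)$. For the third term we use the induction hypothesis, with tolerance $\eta_l$ and a cube of side $O(2^{-l})$ containing $\pi C$. If $C$ has a parent $C'$, we add one more test, which enforces

$$\Bigl|\sum_{p\in P(C)}z_p\mu_p\bigl(f(p-o_C)-f(p-o_{C'})\bigr)\Bigr|\le\eta_l. \tag{8}$$

Since $f$ is Lipschitz, each of the single tests has squared length $O(4^{-l}M_C/\eta_l^2)$. All the tests of $C$ together thus cost $O(\psi_{m-1}(4^{-l}M_C/\eta_l^2))$.

*The error.* Let $C_0\supset C_1\supset\cdots$ be cells containing $q$, one from each level, and put

$$D_l=\sum_{p\in P(C_l)}z_p\mu_p\bigl(f(p-q)-f(p-o_{C_l})\bigr).$$

The points outside $N(C_l)$ contribute $O(\eta_l)$ to $D_l$. The remaining points form $P(C_{l+1})$, and by (8) their contribution is within $\eta_{l+1}$ of $D_{l+1}$. By continuity, $D_l\to0$. Hence $|E(q)-E(o_Q)|=|D_0|=O(\sum_l\eta_l)=O(\eta)$.

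*The cost.* Level $l$ has $2^{lm}$ cells. By concavity, their tests cost at most a constant times

$$2^{lm}\,\psi_{m-1}\bigl(2^{-l(m+2)}\,t\bigr)\,(1+|l-l_0|)^4. \tag{9}$$

If $t<1$, then (9) is at most $4^{-l}t(1+l)^4$, and the total is $O(t)$. If $t\ge1$, put $j=l-l_0$. Then (9) equals

$$t^{m/(m+2)}\cdot2^{jm}\psi_{m-1}(2^{-j(m+2)})\cdot(1+|j|)^4 .$$

The middle factor is $4^{-j}$ for $j\ge0$ and $2^{2j/(m+1)}$ for $j<0$. It decays geometrically in both directions, so the total is $O(t^{m/(m+2)})$. □

Apply Lemma 14 to each summand in Lemma 8, using the points $A_ip$. We conclude that, for $f=\gamma$, the variation of $E$ on a ball of radius $\rho$ can be limited to $\eta$ at cost

$$O\bigl((\rho^2M/\eta^2)^{r/(r+2)}\bigr). \tag{10}$$

### 5.3 The Upper Bound

To obtain a relative error we must also handle distant queries.

**Lemma 15** *For every $\rho>0$ and $q\in\mathbb{R}^d$ there is a point $q'$ with $|q'|=O(\rho)$ such that $\gamma(p-q)-\gamma(p-q')$ is constant on the ball $|p|\le\rho$.*

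**Proof.** Let $\ell$ range over the forms that bound the cones of $\gamma$, scaled to unit length. Impose on $q'$ the condition $\ell(q')=\ell(q)$ if $|\ell(q)|\le\rho$, the condition $\ell(q')\ge\rho$ if $\ell(q)>\rho$, and the condition $\ell(q')\le-\rho$ if $\ell(q)<-\rho$. The resulting polyhedron contains $q$ and contains no line, so it has a vertex $q'$. This vertex solves $d$ independent equations whose left sides come from a fixed finite set and whose right sides lie in $[-\rho,\rho]$. Hence $|q'|=O(\rho)$.

For $|p|<\rho$, every $\ell$ has the same sign at $p-q$ as at $p-q'$. The two functions of $p$ therefore have the same gradient almost everywhere in the ball. □

**Lemma 16** *Let $X$ have $n\ge100$ points, with $0\le\mu_p\le1/n$ and $\sum_p\mu_p|p|\le1$, and let $f=\gamma$. There is a $z\in[-1,1]^X$, with at least $n/4$ coordinates equal to $-1$, such that*

$$\sum_pz_p\mu_p=\sum_pz_p\mu_p|p|=0\qquad\text{and}\qquad|E(q)|=O\bigl(n^{-1-1/r}(1+|q|)\bigr)\ \text{ for all }q.$$

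**Proof.** We impose the two equations in the statement and also $E(0)=0$. Let $\eta>0$ be a parameter. For each integer $j\ge0$, call a point *$j$-far* if $|p|>2^{j/2}$ and *$j$-near* otherwise. The squared weights of the $j$-near points sum to at most $1/n$. By Markov's inequality, those of the $j$-far points sum to at most $2^{-j/2}/n$. For each $j$ we introduce tests that enforce three conditions:

1. The $j$-far part of $E$ varies by at most $2^j\eta$ on the ball of radius $2^j$ about the origin.
2. The $j$-near part of $E$ varies by at most $2^j\eta$ on the ball about the origin, of radius $O(2^{j/2})$, that contains the points $q'$ of Lemma 15 for $\rho=2^{j/2}$.
3. The sum of $z_p\mu_p$ over the $j$-far points has absolute value at most $\eta$.

By (10), the first two conditions cost $O((2^{-j/2}/(n\eta^2))^{r/(r+2)})$. The single test for the third obeys the same bound. Summing over $j$ gives a total cost of $O((n\eta^2)^{-r/(r+2)})$. This is at most $n/1000$ when $\eta$ is a large enough constant times $n^{-1-1/r}$.

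Apply Theorem 3, with $\lambda=0$ for the three equations and $\lambda=1/|\phi|$ for each nonzero test $\phi$. Since $e^{-1/(16|\phi|^2)}\le16\min\{1,|\phi|^2\}$, the sum in that theorem is at most $3+16n/1000\le n/16$. We obtain a $z$ that satisfies the equations and passes all the tests. After replacing $z$ by $-z$ if necessary, at least $n/4$ of its coordinates are $-1$.

Given $q$, choose $j\geq 0$ with $|q|\le2^j\le2(1+|q|)$. We bound $E(q)=E(q)-E(0)$. By condition 1, the $j$-far points contribute at most $2^j\eta$. For the $j$-near points, Lemma 15 gives $\gamma(p-q)=\gamma(p-q')+a$, where $a=\gamma(-q)-\gamma(-q')=O(2^j)$. By condition 2, these points contribute at most

$$2^j\eta+|a|\cdot\Bigl|\sum_{p\ j\text{-near}}z_p\mu_p\Bigr|.$$

The last sum is the negative of the one in condition 3. Hence $|E(q)|=O(2^j\eta)$. □

Now let $S$ be any weighted set whose weight is not concentrated at a single point. Scale the weights to sum to $1$. Move a Euclidean Fermat-Weber point of $S$ to the origin, and scale space so that $\sum_p\mu_p|p|=1$. Then $\sum_p\mu_p|p-q|\ge\max\{1,|q|-1\}$, and so $w(q)=\Omega(1+|q|)$.

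Fix a target size $N_0\ge200$. While the number $N$ of points with positive weight exceeds $N_0$, do the following:

1. Let $X$ consist of the $n=\lfloor N/2\rfloor$ lightest of these points. Each has weight at most $1/n$.
2. Take $z$ from Lemma 16, and replace $\mu_p$ by $(1+z_p)\mu_p$ for each $p\in X$.

A round keeps the weights nonnegative and preserves $\sum_p\mu_p$ and $\sum_p\mu_p|p|$, so the lemma remains applicable. It removes at least $N/12$ points and changes the sum of distances at $q$ by $O(N^{-1-1/r}(1+|q|))$. These changes are dominated by a geometric series, and their total is $O(N_0^{-1-1/r})\,w(q)$. Taking $N_0=\Theta(\epsilon^{-r/(r+1)})$ and recalling Section 5.1, we obtain our main result on approximation.

**Theorem 17** *Let $\gamma$ be a fixed polyhedral distance function of order $r$, and let $0<\epsilon<1/2$. Every finite weighted set has an $\epsilon$-coreset of size $O(\epsilon^{-r/(r+1)})$. Some unweighted sets require $\Omega(\epsilon^{-r/(r+1)})$ points, even if the coreset may use arbitrary points and arbitrary real weights. Any representation from which all values of $w$ can be recovered within a factor $1\pm\epsilon$ requires $\Omega(\epsilon^{-r/(r+1)})$ bits in the worst case.*

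## 6 Applications

We return to the location problems of [5], now posed exactly under $\gamma$. As before, $r'=\max\{1,r-1\}$.

### 6.1 Medoids and Obnoxious Facilities

A medoid is a point of $S$ that minimizes $w$. By Theorem 10, one can be found in $O(n\log^{r'}n)$ time by querying every point. If $\gamma$ is convex, then the maximum of $w$ over a polytope with $m$ given vertices is attained at a vertex, and can be found in $O((n+m)\log^{r'}n)$ time. For every fixed polyhedral norm on $\mathbb{R}^4$, for instance, the medoid takes $O(n\log^2n)$ time, whereas the range trees of [5] take $O(n\log^3n)$.

### 6.2 The Dynamic Fermat-Weber Problem

Suppose that a data structure reports $\min_xw(x)$ after each insertion of a weighted point. Insert $q$ with a weight $W$ that exceeds the current total weight by a large enough constant factor. Since $\gamma$ is Lipschitz and $\gamma(y)=\Omega(|y|)$, we have $w(x)+W\gamma(q-x)\ge w(q)$ for all $x$, with equality at $x=q$. The reported value is therefore $w(q)$.

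A cell-probe query can simulate this insertion without writing to memory. Under the assumptions of Corollary 13, it follows that maintaining the exact optimal Fermat-Weber cost takes $\Omega((\log n/\log\log n)^2)$ worst-case time per insertion.

## 7 Conclusions

One integer describes both the exact and the approximate evaluation of sums of polyhedral distances. It is the dimension of the equivalent dominance problem, it fixes the exponent of the optimal coreset size, and for norms it is odd.

For $r\ge3$, our result on exact queries is an equivalence and does not give a tight unconditional running time. Any stronger lower bound for dominance sums on a grid would transfer through Theorem 12. We have not analyzed the time needed to construct the coresets of Theorem 17, or the dependence of their size on $k$. It would also be interesting to know whether finding a medoid, which requires only the smallest of the $n$ sums, is as hard as answering $n$ dominance counting queries in dimension $r$.
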